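# Consistency of a Bivariate Tail Estimator: an elementary approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Di Bernardino, Maume-Deschamps and Prieur introduced a bivariate Peaks-Over-Threshold estimator and gave a rate for its distance to the tail approximation on which it is built. Their theorem concerns Fréchet-type margins, under second-order conditions on the margins and the copula and growth conditions on the tuning sequences. We give an elementary proof of this theorem. One argument covers asymptotic dependence and asymptotic independence, with either a deterministic or an estimated second threshold. Its only probabilistic tool is Chebyshev's inequality, and several of the original assumptions turn out to be unnecessary.

*Keywords:* Peaks Over Threshold method, Tail dependence, Ranks, Regular variation.

*MSC:* 62G32, 62H12, 60G70.

## 1. Introduction

The POT (Peaks-Over-Threshold) method fits to the excesses over a high level a generalized Pareto distribution (GPD), with survival function

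$$\overline V_{\xi,\sigma}(x)=(1-\xi x/\sigma)_+^{1/\xi},\qquad x\ge 0,\ \sigma>0, \tag{1}$$

read as $e^{-x/\sigma}$ when $\xi=0$ (Balkema and de Haan, 1974; Pickands, 1975). Di Bernardino, Maume-Deschamps and Prieur (2013), hereafter DMP, extended the method to pairs by combining two GPD fits with rank estimators of the tail dependence. Their main result is a rate of consistency. It is stated as Theorem 6.1 under asymptotic dependence and as Theorem 6.2 under asymptotic independence (we use the numbering of their preprint).

Their proof rests on several substantial limit theorems. The dependent case uses the Gaussian approximation of Einmahl *et al.* (2006), and the independent case uses that of Draisma *et al.* (2004). The margins require two asymptotic normality theorems of Smith (1987), a tail empirical process result of Einmahl (1990), and Skorohod constructions.

We know of no other proof, although later work has improved its ingredients. Goix *et al.* (2015) bound the error of the empirical stable tail dependence function without smoothness assumptions, through Vapnik-Chervonenkis inequalities. Bücher *et al.* (2026) give non-asymptotic linearizations of the same estimator. Closest to our setting, Lalancette *et al.* (2021) treat both dependence regimes in one framework and remove the smoothness assumption of Draisma *et al.* (2004). These results control entire processes.

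Our starting point is that the theorem needs no such control. The estimator evaluates the rank statistics at only five random points, and each of these is close *in ratio* to a deterministic point. Each rank count can therefore be enclosed between two binomial counts, whose means are compared by homogeneity. The resulting errors are small enough because they carry a factor that vanishes with the exceedance probability. For the margins, it suffices to control three sample means.

The individual devices are classical. Enclosing a random threshold between deterministic ones is a standard step in consistency proofs (see for instance Drees and Knežević, 2020; Bladt, 2026). The likelihood is handled by Cramér's local argument, as in Smith (1987). Lemma A belongs to the theory of slow variation with remainder (Goldie and Smith, 1987; Bingham *et al.*, 1987, Chapter 3). We prove these steps in the form needed, and the main proof quotes only basic facts on regular variation.

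Section 2 describes the limiting dependence structure, and Section 3 contains the estimate for ranks. The tail estimator is recalled in Section 4. The margins are treated in Section 5 and the main theorem in Section 6. The longer proofs are gathered in the Appendix.

**Remark 1** We omit the index $n$ from sequences. Random quantities need only be defined on events whose probability tends to one. We often use the following form of Chebyshev's inequality: a binomial variable $B$ satisfies $B=\mathbb EB+O_{\mathbb P}(\sqrt{\mathbb EB})$.

## 2. On the limiting dependence structure

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$, with distribution function $F$ and continuous margins $F_X,F_Y$. A bar denotes a survival function. The uniform variables $U_{i1}=\overline F_X(X_i)$ and $U_{i2}=\overline F_Y(Y_i)$ have as joint distribution function the survival copula $C^*$. Put $q(t)=C^*(t,t)$. As in DMP, we assume throughout that $q(t)>0$ for $t>0$ and that

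$$G_t(w):=\frac{C^*(tw)}{q(t)}\xrightarrow[t\to0]{}G(w)\in(0,\infty),\qquad w\in(0,\infty)^2. \tag{2}$$

On the axes $G_t=G=0$. The identity

$$G_t(rw)=G_t(r,r)\,G_{rt}(w) \tag{3}$$

gives $G(rw)=G(r,r)G(w)$. By monotonicity, $G$ is thus homogeneous of some order $\theta$. Since $q(2^{-j})^{1/j}\to2^{-\theta}$ and $q(t)\le t$, we have $\theta\ge1$. The only regularity of $G$ that the main proof needs follows from homogeneity and monotonicity:

$$(1-\delta)w\le w'\le(1+\delta)w\quad\Longrightarrow\quad(1-\delta)^\theta G(w)\le G(w')\le(1+\delta)^\theta G(w), \tag{4}$$

where $0\le\delta<1$ and vectors are compared coordinatewise.

Given a threshold $u$ for $X$, set $p=\overline F_X(u)$ and $v=F_Y^{-1}(1-p)$, so that $\overline F_Y(v)=p$. For a function $H$ of two variables write

$$\Delta H(s,t)=1-H(s,1)-H(1,t)+H(s,t).$$

The estimator is motivated by the bivariate Pickands-Balkema-de Haan theorem (DMP, Theorem 2.1, extending Wüthrich, 2004). We do not use it later, but its proof is short. The boundary condition below is implicit in DMP, whose statement inverts $G(\cdot,1)$ and $G(1,\cdot)$ on $[0,1]$.

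**Proposition 2.1** *Assume that $G(0+,1)=G(1,0+)=0$ and that $F_X,F_Y$ lie in maximum domains of attraction, with GPD shapes $\xi_1,\xi_2$ and scale functions $\sigma_1,\sigma_2$. As $u$ increases to the right endpoint of $F_X$, uniformly in $x,y\ge0$,*

$$\mathbb P[X-u\le x,\,Y-v\le y\mid X>u,\,Y>v]-\Delta G\big(\overline V_{\xi_1,\sigma_1(u)}(x),\overline V_{\xi_2,\sigma_2(v)}(y)\big)\to0.$$

*Proof:* By inclusion-exclusion the probability equals $\Delta G_p\big(\overline F_X(u+x)/p,\overline F_Y(v+y)/p\big)$. The univariate Pickands-Balkema-de Haan theorem says that these two arguments differ from the GPD terms by $o(1)$, uniformly. By (4) and the boundary condition, $G$ is continuous on $[0,1]^2$, hence uniformly continuous. Since the $G_p$ are monotone, they converge to $G$ uniformly there. $\square$

## 3. Estimating the dependence structure at random points

Let $k=k_n$ be a deterministic sequence and put $a=nq(k/n)\le k$. Both dependence regimes use the following condition.

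- **(C)** For some $\beta>0$ and some function $R$, we have $C^*(tw)/t=R(w)+O(t^\beta)$ as $t\to0$, uniformly on $[0,1]^2$. Moreover $k\to\infty$ and $k=o(n^{2\gamma})$, where $\gamma=\beta/(1+2\beta)<1/2$.

The last requirement is equivalent to $(k/n)^\beta=o(k^{-1/2})$. By rescaling $t$, the expansion extends to every bounded set. Put $\lambda=R(1,1)$. The stable tail dependence function $l(w)=w_1+w_2-R(w)$ is nondecreasing and homogeneous of order one, so it satisfies (4) with exponent one.

Let $r_{ij}$ be the rank of $U_{ij}$ among $U_{1j},\dots,U_{nj}$. These are the ranks of the observations in decreasing order. The estimators used by DMP are

$$\widehat R(w)=\frac1k\#\{i:r_{i1}<kw_1\text{ and }r_{i2}<kw_2\},\qquad \widehat G(w)=\frac{\widehat R(w)}{\widehat R(1,1)}, \tag{5}$$

and $\widehat l$, defined like $\widehat R$ with "or" in place of "and".

### 3.1. The bias

In the asymptotic dependent case, $\lambda>0$, we have $a\sim\lambda k\to\infty$ and need nothing beyond (C). In the asymptotic independent case, $\lambda=0$, we add the second-order condition of DMP.

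- **(I)** For some positive function $q_1$, the ratio $(G_t-G)/q_1(t)$ has a finite limit $Q\not\equiv0$ as $t\to0$, pointwise on $[0,\infty)^2$ and uniformly on the unit quarter circle. Moreover $a\to\infty$ and $\sqrt a\,q_1(k/n)\to0$.

**Proposition 3.1** *Assume (C), and also (I) if $\lambda=0$. Then*

$$b:=1+a\sup_{[0,2]^2}|G_{k/n}-G|=o(\sqrt a). \tag{6}$$

This deterministic statement is the only step at which the two regimes are treated separately. A similar passage from the circle to compact sets appears in Lalancette *et al.* (2021, Lemma S2).

### 3.2. The stochastic error

Fix a positive sequence $\varepsilon\to0$. For positive quantities, write $A\approx B$ if $A/B=1+O_{\mathbb P}(\varepsilon)$. For vectors this is understood coordinatewise.

**Proposition 3.2** *Assume (C), and also (I) if $\lambda=0$. Let $w\in(0,1]^2$ be a deterministic sequence. Let $\widehat w\approx w$ and $w'\approx w$ be random points, depending on the sample in any way. Then*

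$$\widehat G(\widehat w)-G(w')=O_{\mathbb P}(\varepsilon+a^{-1/2}). \tag{7}$$

*If moreover $|w|\to0$, then*

$$\widehat l(\widehat w)-l(w')=O_{\mathbb P}(\varepsilon|w|)+o_{\mathbb P}(k^{-1/2}). \tag{8}$$

Both propositions are proved in the Appendix.

## 4. Estimating the bivariate tail

From now on $u=u_n\to\infty$, so that $p\to0$. Put $m=np$. The tail is evaluated at $z_1$ and $z_2$ times the thresholds, where $z_1,z_2\to\infty$ are deterministic. The margins satisfy the following condition.

- **(M)** We have $\overline F_X(x)=x^{-\alpha_1}L_1(x)$ and $\overline F_Y(x)=x^{-\alpha_2}L_2(x)$, with $\alpha_j>0$ and $L_j>0$. For every $r>0$, $L_j(rx)/L_j(x)=1+O(\phi_j(x))$ as $x\to\infty$, where $\phi_j$ is positive, regularly varying and tends to zero. Moreover $m\to\infty$, both $\phi_1(u)$ and $\phi_2(v)$ are $O(m^{-1/2})$, and $\log z_j=O(\log m)$.

Set $E(w)=\exp\{-l(-\log(1-w_1),-\log(1-w_2))\}$, and define $\widehat E$ in the same way from $\widehat l$. For $x>u$ and $y>v$, the tail approximation of DMP (their equation (26)) is

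$$F^*(x,y)=q(p)\,\Delta G(s,t)+E\big(p,\overline F_Y(y)\big)+E\big(\overline F_X(x),p\big)-F(u,v). \tag{9}$$

Here $s=\overline V_{-1/\alpha_1,\,u/\alpha_1}(x-u)=(x/u)^{-\alpha_1}$, and likewise $t=(y/v)^{-\alpha_2}$.

Let $\widehat F,\widehat F_X,\widehat F_Y$ be the empirical distribution functions and $\widehat{\overline F}$ the empirical joint survival function. The threshold $v$ is unknown, and its empirical version is $\widehat v=\widehat F_Y^{-1}(\widehat F_X(u))$. For $\tilde v\in\{v,\widehat v\}$ put

$$\widehat p_1=1-\widehat F_X(u),\quad \widehat p_2=1-\widehat F_Y(\tilde v),\quad \widehat s=\overline V_{\widehat\xi_1,\widehat\sigma_1}(x-u),\quad \widehat t=\overline V_{\widehat\xi_2,\widehat\sigma_2}(y-\tilde v).$$

The parameters are fitted by maximum likelihood to the excesses over $u$ and $\tilde v$. As in DMP and Smith (1987), this means the consistent local maximum, whose existence is part of Proposition 5.1. The estimator is

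$$\widehat F^*_{\tilde v}(x,y)=\widehat{\overline F}(u,\tilde v)\,\Delta\widehat G(\widehat s,\widehat t)+\widehat E(\widehat p_1,\widehat p_2\widehat t)+\widehat E(\widehat p_1\widehat s,\widehat p_2)-\widehat F(u,\tilde v). \tag{10}$$

For $\tilde v=v$ this is $\widetilde F^*$ in equation (30) of DMP. For $\tilde v=\widehat v$ it is $\widehat F^*$ in their equation (31).

## 5. Convergence results for the margins

We assume (M). Statements about one margin are written for $X$, without the index, and hold equally for $Y$. By Lemma A in the Appendix, for every $\eta>0$,

$$\overline F_X(ur)=p\,r^{-\alpha}\big(1+O(r^\eta m^{-1/2})\big),\qquad\text{uniformly in }r\ge1/3. \tag{11}$$

Let $\tilde u$ be a possibly random threshold, exceeded by $\tilde N$ of the $X_i$. We call it *admissible* if both $\tilde u/u$ and $\tilde N/m$ are $1+O_{\mathbb P}(m^{-1/2})$.

**Lemma 5.1** *The threshold $u$ is admissible for $X$, and both $v$ and $\widehat v$ are admissible for $Y$.*

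*Proof:* The numbers $N_X,N_Y$ of excesses over $u,v$ are binomial with mean $m$, which settles $u$ and $v$. Exactly $N_X$ of the $Y_i$ exceed $\widehat v$, so it remains to locate $\widehat v$.

Fix $A>0$ and let $M_\pm$ count the $Y_i$ above $v(1\pm Am^{-1/2})$. By (11), for large $n$,

$$\mathbb EM_\pm=m\mp\alpha_2A\sqrt m+O(\sqrt m),$$

with a constant independent of $A$. By Chebyshev's inequality, $M_+<N_X<M_-$ with probability arbitrarily close to one, if $A$ and then $n$ are large. On this event $|\widehat v/v-1|\le Am^{-1/2}$. $\square$

**Proposition 5.1** *Let $\tilde u$ be admissible. With probability tending to one, the GPD likelihood of the excesses over $\tilde u$ has exactly one stationary point $(\widehat\xi,\widehat\sigma)$ with $(\widehat\xi,\widehat\sigma/\tilde u)$ in a certain fixed neighbourhood of $(-1/\alpha,1/\alpha)$. This point is a consistent local maximum. Taking $\varepsilon=m^{-\gamma}$, for any $\gamma\in(0,1/2)$, we have*

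$$\overline V_{\widehat\xi,\widehat\sigma}(\tilde uz-\tilde u)\approx z^{-\alpha},\qquad \overline F_X(\tilde uz)\approx p\,z^{-\alpha}. \tag{12}$$

The proof, given in the Appendix, allows any dependence between $\tilde u$ and the sample. This matters because $\widehat v$ is an order statistic of the $Y_i$ whose index is determined by the $X_i$.

## 6. Convergence of the bivariate estimator

**Theorem 6.1** *Assume (2), (C) and (M), and also (I) if $\lambda=0$. Let $\tilde v$ be either $v$ or $\widehat v$, and put $x=uz_1$, $y=\tilde vz_2$. Then*

$$D_n:=\widehat F^*_{\tilde v}(x,y)-F^*(x,y)=O_{\mathbb P}\!\left(\frac{q(p)}{\sqrt a}\right)+o_{\mathbb P}\!\left(\frac1{\sqrt k}\right). \tag{13}$$

*In particular, $\sqrt k\,D_n\xrightarrow{\mathbb P}0$ if $\lambda>0$, and $\sqrt a\,D_n\xrightarrow{\mathbb P}0$ if $\lambda=0$.*

*Proof:* Take $\varepsilon=m^{-\gamma}$, with $\gamma$ from (C). Then

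$$p\,\varepsilon\le n^{-\gamma}=o(k^{-1/2}). \tag{14}$$

Put $s_0=z_1^{-\alpha_1}$ and $t_0=z_2^{-\alpha_2}$. Lemma 5.1 and Proposition 5.1 give

$$s,\widehat s\approx s_0,\qquad t,\widehat t\approx t_0,\qquad \widehat p_1,\widehat p_2\approx p,\qquad \overline F_X(x)\approx ps_0,\qquad\overline F_Y(y)\approx pt_0.$$

We compare (9) and (10) term by term.

*Empirical probabilities.* At $(u,v)$, the functions $\widehat F$ and $\widehat{\overline F}$ are within $O_{\mathbb P}(n^{-1/2})$ of $F(u,v)$ and $q(p)$. Replacing $v$ by $\widehat v$ changes them by at most $|N_X-N_Y|/n=O_{\mathbb P}(n^{-1/2})$.

*Joint tail.* Apply (7) at $w=(s_0,1)$, $(1,t_0)$ and $(s_0,t_0)$. The first terms of (9) and (10) then differ by

$$O_{\mathbb P}\big(n^{-1/2}+q(p)\varepsilon+q(p)a^{-1/2}\big).$$

*Lateral terms.* The map $\psi(r)=-\log(1-r)$ preserves the relation $\approx$ near zero, because $r\psi'(r)/\psi(r)\to1$. Apply (8) at $w=(\psi(p),\psi(pt_0))$ and $(\psi(ps_0),\psi(p))$, where $|w|=O(p)$. Since $e^{-r}$ is Lipschitz on $[0,\infty)$, each $\widehat E$ term differs from its counterpart by $O_{\mathbb P}(p\varepsilon)+o_{\mathbb P}(k^{-1/2})$.

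Adding these errors and using $q(p)\le p$, (14) and $k=o(n)$ gives (13). The last assertion follows from $q(p)\to0$ and $a\le k$, together with $a\sim\lambda k$ when $\lambda>0$. $\square$

**Remark 2** Theorem 6.1 contains all four conclusions (37)-(40) of Theorems 6.1 and 6.2 in DMP. Indeed, their hypotheses imply ours.

- Condition (2) is their (8).
- Condition (C) is assumed in their Theorem C when $\lambda>0$, and in their Corollary 7.1 when $\lambda=0$.
- Condition (I) is assumed in their Proposition 3.1. Their $q$ is strictly increasing, so their $q^{\leftarrow}(a/n)$ equals $k/n$.
- Condition (M) follows from their SR2, (32), (33) and (35). As in their Section 5, the trivial case of SR2 is excluded, so that $\phi$ is regularly varying and their constant $c$ is nonzero.

We have not used the differentiability of $R$, the conditions $k/N_X\to0$ and $k/N_Y\to0$, their condition on $\phi(uz^s)/\phi(u)$, or any hypothesis on $\widehat v$. Like the original, the theorem measures the distance to $F^*$ and makes no claim about $F^*-F$.

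## Appendix: proofs and an auxiliary result

**Proof [Proposition 3.1]:** If $\lambda>0$, divide the expansion in (C) by $q(t)/t=\lambda+O(t^\beta)$. This gives $G_t-G=O(t^\beta)$ uniformly on $[0,2]^2$, and (6) follows.

Now let $\lambda=0$. Choose $w$ with $Q(w)\ne0$. Then $q_1(t)\sim(G_t(w)-G(w))/Q(w)$, so $q_1$ tends to zero and may be taken continuous. By (3), for every $r>0$,

$$\frac{q_1(rt)}{q_1(t)}\longrightarrow\frac{Q(rw)-G(w)Q(r,r)}{r^\theta Q(w)}.$$

The limits for $r$ and $1/r$ have product one, so they are positive and $q_1$ is regularly varying. Apply Lemma A below to $L(x)=x^\theta q(1/x)$ and $\phi(x)=q_1(1/x)$, with $\eta=1$. Its hypothesis on $L$ is (I) on the diagonal. Uniformly in $0<r\le3$, we obtain

$$q_1(rt)+|r^{-\theta}G_t(r,r)-1|=O(q_1(t)/r).$$

On the unit quarter circle, $G_t$ and $G$ take values in $[0,1]$. The uniform limit $Q$ is therefore bounded there, and $G_t-G=O(q_1(t))$ uniformly there. For $\omega$ on this circle and $0<r\le3$, identity (3) now gives

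$$G_t(r\omega)-G(r\omega)=\big(G_t(r,r)-r^\theta\big)G_{rt}(\omega)+r^\theta\big(G_{rt}(\omega)-G(\omega)\big)=O\big(r^{\theta-1}q_1(t)\big).$$

As $\theta\ge1$, it follows that $b=1+O(a\,q_1(k/n))=o(\sqrt a)$. $\square$

**Proof [Proposition 3.2]:** Put $\mu=nC^*(kw/n)=aG_{k/n}(w)$ and $\nu=k\min(w_1,w_2)$, so that $\mu\le\min(a,\nu)$. We claim that

$$k\widehat R(\widehat w)=\mu+O_{\mathbb P}(\varepsilon\mu+\sqrt\mu+b). \tag{15}$$

By passing to subsequences, we may assume that $\nu$ is bounded or tends to infinity. In the first case $k\widehat R(\widehat w)\le k\min(\widehat w_1,\widehat w_2)=O_{\mathbb P}(1)$ and $\mu=O(1)$, so (15) holds because $b\ge1$.

Suppose $\nu\to\infty$. Fix $A>0$, put $\delta=A(\varepsilon+\nu^{-1/2})\to0$, and consider the sets

$$I_j^\pm=\{i:U_{ij}\le(1\pm\delta)kw_j/n\},\qquad j=1,2.$$

The size of $I_j^\pm$ is binomial with mean $(1\pm\delta)kw_j$. For large $n$, the probability that it deviates from its mean by $A\nu^{-1/2}kw_j$ or more is at most $2/A^2$. Since $\widehat w\approx w$, the event

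$$\#I_j^-<k\widehat w_j<\#I_j^+,\qquad j=1,2,$$

has probability arbitrarily close to one, if $A$ and then $n$ are large. On this event $I_j^-\subset\{i:r_{ij}<k\widehat w_j\}\subset I_j^+$, and hence

$$\#(I_1^-\cap I_2^-)\le k\widehat R(\widehat w)\le\#(I_1^+\cap I_2^+).$$

The two bounds are binomial. By (6) and homogeneity, their means are

$$aG_{k/n}\big((1\pm\delta)w\big)=(1\pm\delta)^\theta\mu+O(b)=\mu+O(\delta\mu+b).$$

Since $\mu\le\nu$, we have $\delta\mu\le A(\varepsilon\mu+\sqrt\mu)$. Remark 1 now gives (15).

Dividing (15) by $a$ and using (6), we get $k\widehat R(\widehat w)/a=G(w)+O_{\mathbb P}(\varepsilon+a^{-1/2})$. This also holds at $\widehat w=w=(1,1)$, where $G=1$. Taking the ratio, and using (4) to replace $G(w)$ by $G(w')$, proves (7).

Dividing (15) by $k$ instead, and using (C) and $\mu\le k|w|$, we get

$$\widehat R(\widehat w)=R(w)+O_{\mathbb P}\big(\varepsilon|w|+\sqrt{|w|/k}+b/k+(k/n)^\beta\big).$$

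When $|w|\to0$, the last three error terms are $o(k^{-1/2})$. Inclusion-exclusion gives $\widehat l(\widehat w)=\widehat w_1+\widehat w_2-\widehat R(\widehat w)+O_{\mathbb P}(1/k)$. Finally, $\widehat w_j-w_j$ and $l(w')-l(w)$ are $O_{\mathbb P}(\varepsilon|w|)$. This proves (8). $\square$

**Proof [Proposition 5.1]:** Put $W_i=X_i/\tilde u$ and $Z_i=1-1/W_i$ for the $\tilde N$ observations above $\tilde u$, and let $\langle\cdot\rangle$ denote the average over them. We first show that

$$\big(\langle\log W\rangle,\langle Z\rangle,\langle Z^2\rangle\big)=\Big(\frac1\alpha,\ \frac1{\alpha+1},\ \frac2{(\alpha+1)(\alpha+2)}\Big)+O_{\mathbb P}(m^{-1/2}). \tag{16}$$

Let $h(x)$ be one of $x$, $1-e^{-x}$, $(1-e^{-x})^2$. In each case $h(0)=0$ and $|h'|\le1$ on $[0,\infty)$. Consider $S=\sum_{i=1}^nh(\log\max(X_i/u,1))$. By (11) with $\eta=\alpha/2$,

$$\mathbb ES=n\int_0^\infty h'(x)\overline F_X(ue^x)\,dx=m\int_0^\infty h'(x)e^{-\alpha x}\,dx+O(\sqrt m),$$

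$$\operatorname{Var}S\le n\int_0^\infty2x\,\overline F_X(ue^x)\,dx=O(m).$$

Replacing $u$ by $\tilde u$ in $S$ changes at most $\max(N_X,\tilde N)=O_{\mathbb P}(m)$ terms, each by at most $|\log(\tilde u/u)|=O_{\mathbb P}(m^{-1/2})$. Chebyshev's inequality and division by $\tilde N$ give (16).

Now write $\xi=-1/\kappa$ and $\sigma=\tilde u/(\kappa\tau)$. Up to an additive constant, the average log-likelihood is

$$\Lambda(\kappa,\tau)=\log\kappa+\log\tau-(\kappa+1)\big\langle\log(1+\tau(W-1))\big\rangle.$$

At the point $(\alpha,1)$, (16) gives

$$\nabla\Lambda=\big(\alpha^{-1}-\langle\log W\rangle,\ 1-(\alpha+1)\langle Z\rangle\big)=O_{\mathbb P}(m^{-1/2}),$$

$$-\nabla^2\Lambda=\begin{pmatrix}\alpha^{-2}&\langle Z\rangle\\ \langle Z\rangle&1-(\alpha+1)\langle Z^2\rangle\end{pmatrix}\xrightarrow{\mathbb P}\begin{pmatrix}\frac1{\alpha^2}&\frac1{\alpha+1}\\ \frac1{\alpha+1}&\frac\alpha{\alpha+2}\end{pmatrix}.$$

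The limit is positive definite, because $\alpha(\alpha+2)<(\alpha+1)^2$. The third derivatives of $\Lambda$ are bounded near $(\alpha,1)$ by a deterministic constant, because $0\le(W-1)/(1+\tau(W-1))\le1/\tau$. Hence there are $c>0$ and a fixed closed disc centred at $(\alpha,1)$ on which $\nabla^2\Lambda\le-cI$, with probability tending to one.

By Taylor's formula, the maximizer $(\widehat\kappa,\widehat\tau)$ on this disc lies within $2|\nabla\Lambda(\alpha,1)|/c=O_{\mathbb P}(m^{-1/2})$ of the centre. With probability tending to one it is therefore interior, and by strict concavity it is the only stationary point in the disc.

We have $\overline V_{\widehat\xi,\widehat\sigma}(\tilde uz-\tilde u)=(1+\widehat\tau(z-1))^{-\widehat\kappa}$. The logarithm of its ratio to $z^{-\alpha}$ is

$$(\alpha-\widehat\kappa)\log z-\widehat\kappa\log\big(1+(\widehat\tau-1)(1-1/z)\big)=O_{\mathbb P}(m^{-1/2}\log m)=O_{\mathbb P}(m^{-\gamma}).$$

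This is the first relation in (12). For the second, apply (11) with $r=z\tilde u/u$, choosing $\eta$ so small that $z^\eta=O(m^{1/2-\gamma})$. $\square$

### Auxiliary result

**Lemma A** *Let $L$ be positive and continuous on $(0,\infty)$. Let $\phi$ be positive and regularly varying at infinity, with limit zero. Suppose that $L(rx)/L(x)=1+O(\phi(x))$ as $x\to\infty$, for each $r>0$. Then, for every $\eta>0$, as $x\to\infty$,*

$$\phi(rx)+\left|\frac{L(rx)}{L(x)}-1\right|=O\big(r^\eta\phi(x)\big),\qquad\text{uniformly in }r\ge1/3.$$

*Proof:* The index of $\phi$ is nonpositive, so the bound on $\phi(rx)$ is Potter's inequality (Bingham *et al.*, 1987, Theorem 1.5.6). Put $f=\log L$. The closed sets

$$\{r\in[1,2]:|f(rx)-f(x)|\le j\phi(x)\text{ for all }x\ge j\},\qquad j=1,2,\dots,$$

cover $[1,2]$. By Baire's theorem, one of them contains an interval $[r_0,cr_0]$ with $c>1$. Comparing both $f(rx)$ and $f(x)$ with $f(x/r_0)$ gives $f(rx)-f(x)=O(\phi(x))$, uniformly in $1\le r\le c$.

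For general $r\ge1/3$, join $x$ to $rx$ by $O(1+|\log r|)$ steps of ratio at most $c$. For a constant $K$ and all large $x$, this gives

$$d:=|f(rx)-f(x)|\le K(1+|\log r|)\sup\phi,$$

where the supremum is taken between $x$ and $rx$. Potter's inequality yields $d=O(r^{\eta/2}\phi(x))$, and $\phi\to0$ yields $e^d=O(r^{\eta/2})$. The result follows from $|L(rx)/L(x)-1|\le de^d$. $\square$
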